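# Minimax Loss of Limited Feedback in Power Allocation for Average Detection Probability over Flat Fading Channels

Claude

*Autonomous unpublished manuscript*

***Abstract*—In this paper, the loss in average detection probability is determined when a transmitter under average and peak power constraints receives one of $M$ noiseless feedback symbols instead of the exact channel state. The loss is maximized over all continuous fading distributions and all power limits. For every $M\ge2$, its supremum over the false alarm probability $\alpha$ is exactly $1/m(M-1)$, where $m(u)$ is the expected number of independent uniform variables on $[0,1]$ needed for their sum to exceed $u$. With time sharing among codebooks, the supremum is exactly $1/(2M)$. For one feedback bit, these values are $1/e$ and $1/4$. For $\alpha\le1/2$, the worst-case loss is within absolute constant factors of $\min\{1/M,\kappa/M^2\}$, where $\kappa\sim\sqrt{\ln(1/\alpha)\ln\ln(1/\alpha)}$ as $\alpha\to0$, and Rayleigh fading with a suitable mean and suitable power limits attains this order. Finally, the number of power levels needed to guarantee a loss of at most $\varepsilon$ is obtained up to a factor $1+o(1)$ as $\varepsilon\to0$, uniformly in $\alpha\le1/2$.**

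***Index Terms*– Detection probability, power allocation, fading, limited feedback, minimax, Neyman-Pearson.**

## I. Introduction

In [1], the power allocation that maximizes the average detection probability of a Neyman-Pearson receiver over a flat fading channel is derived from the convexity results in [2] and a strong duality argument. That allocation requires the receiver to feed back a real number. It is therefore natural to ask how far the feedback can be reduced while the performance in [1] is retained for every fading distribution covered there.

Limited feedback has mostly been studied for the outage criterion, whose solution with perfect channel state information (CSI) is given in [3]. In [4] and [5], diversity orders of quantized power control are obtained. The quantizer in [5] is circular, meaning that the weakest channels share the lowest power level with the strongest ones (see also [6]). This idea is used below. In [7], high-resolution outage approximations are derived for a cognitive radio model. In [8], locally optimal power codebooks are designed for distributed detection under a J-divergence metric. These studies concern particular fading models or design algorithms. A worst case over fading distributions is evaluated in [9], but for the capacity loss caused by a delay constraint. For a fixed smooth objective, a loss of order $1/M^2$ is expected from high-resolution quantization theory [10], [11]. That approximation is not uniform in the false alarm probability, since the detection curve approaches a step as $\alpha\to0$.

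The closest mathematical results come from pricing. The one-point case of Lemma 1 below is the $1/e$ minimax regret of [12]. In [13], the worst-case revenue ratio for a list of $L$ prices is shown to be $2$ for $L=1$ and $1+1/e$ for $L=2$. For $L\ge3$, it is placed between $1+1/(2L-1)$ and $1+1/(2L-2)$, and its exact value is left open. Sums of uniform variables and a related delay equation also appear in the bidding problem of [14].

The contributions of this paper are the following:

- For every $M\ge2$, the worst-case loss over fading distributions, power limits and false alarm probabilities is found exactly, with and without time sharing. Least favorable distributions are constructed (Theorem 1).
- The sharp multiplicative guarantee for channel inversion with $L$ nonzero power levels is found for every $L$ (Proposition 1).
- For $\alpha\le1/2$, the order of the worst-case loss is determined jointly in $M$ and $\alpha$. A single codebook, scaled by one parameter and clipped at the peak power, attains this order (Theorem 2).
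- An asymptotically exact formula for the required number of levels is proved, uniformly in $\alpha\le1/2$ (Theorem 3).

Sec. II defines the loss, Sec. III presents the results, Sec. IV evaluates them in examples, and Sec. V concludes. The theorems are proved in the Appendix.

## II. Problem Formulation

As in [1], the receiver observes Gaussian noise under $\mathcal H_0$ and a faded signal in the same noise under $\mathcal H_1$. It knows the ratio $\gamma>0$ of the channel power gain to the noise power. With transmit power $P$ and false alarm probability $\alpha$, the detection probability is $f(\gamma P)$, where

$$f(x)=\mathcal Q(z-\sqrt x),\qquad z=\mathcal Q^{-1}(\alpha).$$

Here $\mathcal Q$ is the standard Gaussian tail function, and $\phi$ will denote the standard Gaussian density. The function $f$ increases from $\alpha$ to $1$.

An *instance* consists of a probability density for $\gamma$ and limits $0<\overline P<P_{peak}<\infty$, all known to the designer. The problem solved in [1] is

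$$V=\sup\big\{\mathbb E f(\gamma P(\gamma)):\ \mathbb E P(\gamma)\le\overline P,\ \ 0\le P(\gamma)\le P_{peak}\big\}.\tag{1}$$

Noiseless and instantaneous feedback of one of $M$ symbols restricts $P(\cdot)$ to at most $M$ values, called the codebook. Let $V_M$ be the value of (1) under this restriction.

Let $\widetilde V_M$ be the value when the $M$-valued policy may also depend on a random seed independent of $\gamma$, with the power averaged over the seed as well. This covers time sharing among codebooks and randomization at either terminal. The worst-case losses are

$$\Delta_M(\alpha)=\sup\,(V-V_M),\qquad \widetilde\Delta_M(\alpha)=\sup\,(V-\widetilde V_M),$$

where the suprema are over all instances. Clearly, $\widetilde\Delta_M\le\Delta_M$.

Throughout, $U$ is uniform on $[0,1)$ and independent of the other variables, and $x_+=\max\{x,0\}$. The notation $A\asymp B$ means that $A/B$ lies between two positive absolute constants.

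## III. Worst-Case Loss of Limited Feedback

### A. A Rounding Game

For $u\ge0$, let $m(u)$ be the expected number of independent uniform variables on $[0,1]$ needed for their sum to exceed $u$. Set $m(u)=0$ for $u<0$. Conditioning on the first variable gives

$$m(u)=1+\int_{u-1}^{u}m(s)\,ds,\qquad u\ge0.\tag{2}$$

Thus $m(0)=1$, $m$ is continuous and strictly increasing on $[0,\infty)$, and $m'(u)=m(u)-m(u-1)$ at noninteger $u>0$. Solving this equation interval by interval gives the classical formula

$$m(u)=\sum_{0\le j\le u}\frac{(-1)^j(u-j)^j}{j!}\,e^{u-j}.\tag{3}$$

Wald's identity gives $2u<m(u)<2u+2$.

For points $0\le a_1\le\dots\le a_K\le1$, let $\lfloor x\rfloor_a$ be the largest element of $\{0,a_1,\dots,a_K\}$ that does not exceed $x$.

**Lemma 1.** *Let $K\ge1$ and $\delta=1/m(K)$.*

*(i) If $a_j=\delta\, m(j-1+U)$, then $\mathbb E a_K=1-\delta$, and $\mathbb E[x-\lfloor x\rfloor_a]=\min\{x,\delta\}$ for every $x\in[0,1]$.*

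*(ii) Let $X\in[\delta,1]$ have the distribution*

$$\Pr[X\ge\delta\, m(u)]=\delta\, m(K-u),\qquad 0\le u\le K,\tag{4}$$

*so that $\Pr[X=1]=\delta$. Then $\mathbb E[X-\lfloor X\rfloor_a]\ge\delta$ for every choice of $a_1,\dots,a_K$.*

*Proof:* (i) By (2), $\mathbb Ea_K=\delta(m(K)-1)=1-\delta$. If $x<\delta$, then $\lfloor x\rfloor_a=0$. Otherwise, $x=\delta m(u)$ for some $u\in[0,K]$. The largest point of $U+\mathbb Z$ not exceeding $u$ is uniform on $(u-1,u]$. Hence $\mathbb E\lfloor x\rfloor_a=\delta\int_{u-1}^u m(s)\,ds=x-\delta$.

(ii) Since $X\ge\delta$, points below $\delta$ may be raised to $\delta$. Write $a_j=\delta m(u_j)$ with $u_j\in[0,K]$, and put $u_0=-1$ and $n(u)=m(K-u)$. Let $dm$ be the Stieltjes measure of $m$, including its unit atom at zero. Then

$$\begin{aligned}\delta^{-2}\,\mathbb E\lfloor X\rfloor_a&=\sum_{j=1}^K n(u_j)\big(m(u_j)-m(u_{j-1})\big)\\&=\int_{[0,u_K]}n(s+1)\,dm(s)+\sum_{j=1}^K\int_{(u_{j-1},u_j]}\big(n(u_j)-n(s+1)\big)\,dm(s).\end{aligned}$$

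The $j$th integrand in the last sum is nonnegative for $s\ge u_j-1$ and nonpositive for $s\le u_j-1$. The $j$th integral is therefore at most $F(u_j)$, where

$$F(u)=\int_{(u-1,u]}\big(n(u)-n(s+1)\big)\,dm(s).$$

The function $F$ is continuous on $[0,K]$: the only atom leaves the range of integration at $u=1$, where its integrand vanishes. At noninteger $u\in(0,K)$, differentiation and the identity $m'(u)=m(u)-m(u-1)$ give

$$F'(u)=m'(u)\big(n'(u)+n(u)-n(u+1)\big)=0.$$

Hence $F$ is constant on $[0,K]$, and

$$\delta^{-2}\,\mathbb E\lfloor X\rfloor_a\le\int_{[0,\infty)}n(s+1)\,dm(s)+KF(0).$$

Equality holds for $u_j=j-1+U$ and every value of $U$, because $n(s+1)=0$ for $s>K-1$. Thus all the point sets in (i) are optimal for $X$. By (i), their average error is $\delta$. ■

The next lemma converts rounding error into the probability that a required power $Y$ is not supplied.

**Lemma 2.** *Let $M\ge2$, and let $P\ge0$ take at most $M$ values and have any joint distribution with $Y$. Put $q=\Pr[P<Y]$.*

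*(i) Let $K=M-1$, and let $\delta$ and $X$ be as in Lemma 1. Define $Y=1-X$ if $X<1$ and $Y=1$ if $X=1$. Then $q\ge\delta-(\mathbb EP-\mathbb EY)_+/\delta$.*

*(ii) If $Y$ is uniform on $[0,1]$, then $q\ge 1/(2M)-(\mathbb EP-\mathbb EY)$.*

*Proof:* Replacing $P$ by $\min\{P,1\}$ leaves $q$ unchanged, so assume $P\le1$.

(i) Suppose $q<\delta$. Since $\Pr[Y=1]=\delta$, one value of $P$ is $1$. Write the others as $1-a_1,\dots,1-a_K$, allowing repetitions. Let $\widehat Y$ be the least value of $P$ that is at least $Y$. By Lemma 1,

$$\mathbb E[\widehat Y-Y]=\mathbb E[X-\lfloor X\rfloor_a]-\delta(1-a_K)\ge\delta a_K.$$

If $a_K<\delta$, the left side is at least its value for $a_1=\dots=a_K=\delta$, and hence at least $\delta^2$. Moreover, $P\ge\widehat Y-a_K\mathbf 1\{P<Y\}$. It follows that

$$\mathbb EP-\mathbb EY\ge(\delta-q)\max\{a_K,\delta\}\ge\delta(\delta-q).$$

(ii) Let $y_1\le\dots\le y_M$ be the values of $P$, and set $y_{M+1}=1+y_1$. Let $\widehat Y$ be the least $y_j\ge Y$. Then $P+\mathbf 1\{P<Y\}\ge\widehat Y$, and

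$$\mathbb E[\widehat Y-Y]=\frac12\sum_{j=1}^M(y_{j+1}-y_j)^2\ge\frac1{2M}.\qquad■$$

### B. Exact Worst-Case Loss

**Theorem 1.** *For every $M\ge2$ and $\alpha\in(0,1)$,*

$$\Delta_M(\alpha)\le\frac{1-\alpha}{m(M-1)},\qquad\widetilde\Delta_M(\alpha)\le\frac{1-\alpha}{2M}.$$

*Both constants are sharp:*

$$\lim_{\alpha\to0}\Delta_M(\alpha)=\frac1{m(M-1)},\qquad\lim_{\alpha\to0}\widetilde\Delta_M(\alpha)=\frac1{2M}.$$

*Proof:* See Appendix A. ■

*Remark 1:* The Lagrangian dual value of the $M$-level problem is at least $\widetilde V_M$. By Theorem 1, the supremum of its duality gap over all instances and all $\alpha$ is at least $1/m(M-1)-1/(2M)>0$. Thus the strong duality established in [1] fails for every finite $M\ge2$, even under continuous fading.

Lemma 1 also gives a multiplicative result for channel inversion when silence is available in addition to $L$ power levels.

**Proposition 1.** *Let $R>0$ be a random required power. Let $S_\infty$ be the supremum of $\Pr[P\ge R]$ over random variables $P\ge0$ with $\mathbb EP\le\overline P$, and let $S_L$ be the supremum when $P$ has at most $L\ge1$ nonzero values. Then*

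$$\sup\frac{S_\infty}{S_L}=1+\frac1{m(L-1)},$$

*where the supremum is over $\overline P>0$ and the distribution of $R$. It is the same over continuous distributions and over finitely supported ones.*

*Proof:* Put $K=L-1$ and $\delta=1/m(K)$. For $K=0$, the rounding error bounds of Lemma 1 hold trivially with $X=1$.

Given any scheme, lower its power to $R$ on its success event and to zero elsewhere. Within the success event, silence the most expensive fraction $\delta/(1+\delta)$, splitting an atom if necessary. Let $c$ be the cutoff power. Round the remaining powers up to the levels $c,\,c(1-a_1),\dots,c(1-a_K)$ from Lemma 1(i). For some value of $U$, the added power per unit of success probability is at most $c\delta/(1+\delta)$. At least this much was saved by silencing. Hence $S_L\ge S_\infty/(1+\delta)$.

Conversely, let $Y$ be distributed as $1-X$ with probability $1/(1+\delta)$ and equal to $1$ otherwise. Given $\eta>0$, take a positive $R$ with $Y\le R\le Y+\eta$, either continuous or finitely supported. Set $\overline P=\mathbb ER$, so that $S_\infty=1$.

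If all levels are below $1$, the failure probability is at least $\delta/(1+\delta)$. Otherwise, clip the nonzero levels at $1$, and let $\widehat Y$ be the least clipped level that is at least $Y$. Then $P\ge\widehat Y-\mathbf 1\{P<R\}$. By Lemma 1(ii), the failure probability is at least $\mathbb E[\widehat Y-Y]-\eta\ge\delta/(1+\delta)-\eta$. Let $\eta\to0$. ■

*Remark 2:* Consider buyers with values $v_i$ and budgets $B_i$. A seller with limited stock maximizes $\sum_ip_ix_i$ using at most $L$ distinct prices, subject to $p_ix_i\le B_i$ and to $p_i\le v_i$ whenever $x_i>0$. This is the problem in Proposition 1, with $R=1/v_i$ having probability proportional to $B_i$ and with powers $1/p_i$. Its sharp ratio is therefore $2,\ 1+1/e,\ 1+1/(e^2-e),\dots$ for $L=1,2,3,\dots$ The first two values are those found in [13]. The equivalence of this program to the formulation in [13] is not verified here.

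### C. Dual Formulation

From now on, $\alpha\le1/2$, so that $z\ge0$. As in [1], the power constraint is priced by a multiplier, which is normalized to one by defining

$$\ell_\gamma(P)=f(\gamma P)-P.$$

Every maximizer $y$ of $\ell_\gamma$ on an interval $[0,r]$ satisfies $0<y<1$, since $\ell_\gamma'(0+)=\infty$ and $\ell_\gamma(y)\ge\alpha$. The *deficit* of a power $P$ relative to $y$ is $D(P)=\ell_\gamma(y)-\ell_\gamma(P)$.

At a stationary point $y$, write $d=\sqrt{\gamma y}$ and $t=d-z$. Since $f'(x)=\phi(\sqrt x-z)/(2\sqrt x)$,

$$y=\psi(d):=d^2f'(d^2)=\tfrac12\,d\,\phi(d-z),\qquad D''(y)=\frac{1+dt}{2y},\tag{5}$$

and

$$D'(P)=1-\rho^{-1}e^{-tv-v^2/2},\qquad\rho=\sqrt{P/y},\quad v=d(\rho-1).\tag{6}$$

In view of Remark 1, strong duality cannot be used to enforce the power constraint. The following lemma does so by scaling the codebook.

Let $\mathcal C$ be a possibly random finite set that contains $1$ and lies in a fixed compact subset of $(0,1]$. Given $\gamma$ and a cap $r$, the *local rule* replaces each level $c\in\mathcal C$ by $\min\{c,r\}$. It then finds a maximizer $y$ of $\ell_\gamma$ on $[0,r]$ and selects the better of the levels adjacent to $y$.

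**Lemma 3.** *Suppose that the local rule has mean deficit at most $\varepsilon$ for every $\gamma$, $r$ and maximizer $y$. For a given instance, let $\lambda P_\lambda(\gamma)$ be the level it selects for the state $\gamma/\lambda$ and the cap $\lambda P_{peak}$. Then some $\lambda>0$ satisfies $\mathbb EP_\lambda=\overline P$ and $\mathbb Ef(\gamma P_\lambda)\ge V-\varepsilon$.*

*Proof:* Fix $\lambda$ and a realization of $\mathcal C$. The optimal received powers $x=\gamma P$ maximize $f(x)-\lambda x/\gamma$ on $[0,\gamma P_{peak}]$. If $\gamma<\gamma'$ had maximizers $x>x'$, adding the two optimality inequalities would give $(x-x')(1/\gamma-1/\gamma')\le0$, which is false. Hence the maximizers are ordered in $\gamma$, and the maximizer is unique for all but countably many $\gamma$.

Two distinct powers $a>a'$ tie only if $f(\gamma a)-f(\gamma a')=\lambda(a-a')$. The left side is analytic for $\gamma>0$ and tends to zero with $\gamma$. Thus ties also occur for only countably many $\gamma$.

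For every other $\gamma$, the maximizer and the levels are continuous at $\lambda$, and so is $P_\lambda(\gamma)$. Indeed, if the maximizer is not a level, its neighbors vary continuously and do not tie. If it is a level, the selected deficit tends to zero, and uniqueness forces the selected power to converge to it.

By bounded convergence, $\mathbb EP_\lambda$ is continuous. It equals $P_{peak}$ for small $\lambda$ and tends to zero as $\lambda\to\infty$, so it equals $\overline P$ for some $\lambda$. For that value,

$$\mathbb Ef(\gamma P_\lambda)-\lambda\overline P\ge\mathbb E\max_{0\le P\le P_{peak}}\big(f(\gamma P)-\lambda P\big)-\varepsilon\ge V-\lambda\overline P-\varepsilon.\qquad■$$

### D. Dependence on False Alarm Probability

Define

$$\kappa=(z+2)\sqrt{\ln(z+2)}.$$

As $\alpha\to0$, $\kappa\sim\sqrt{\ln(1/\alpha)\ln\ln(1/\alpha)}$.

**Theorem 2.** *For all $M\ge1$ and $\alpha\in(0,1/2]$,*

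$$\Delta_M(\alpha)\asymp\widetilde\Delta_M(\alpha)\asymp\min\Big\{\frac1M,\frac{\kappa}{M^2}\Big\}.$$

*On every instance, the upper bound is achieved by the levels $\min\{(j/M)^4/\lambda,\,P_{peak}\}$, $1\le j\le M$, for a suitable $\lambda$. The lower bound holds on a Rayleigh fading instance that depends on $\alpha$ but not on $M$.*

*Proof:* See Appendix B. ■

Up to constant factors, each feedback bit therefore halves the worst-case loss until $M$ reaches $\kappa$, and quarters it afterwards.

### E. Characterization of Required Number of Levels

The following facts are Lemmas 1 and 3 of [1] with $\gamma=1$. If $\alpha\ge\mathcal Q(2)$, then $f$ is concave. Otherwise, $f$ is strictly concave, then strictly convex, then strictly concave, with inflection points $I_{1,2}=(z\mp\sqrt{z^2-4})^2/4$. In that case, a line lying above $f$ is tangent to it at two points $T_1\le I_1$ and $T_2\ge I_2$.

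The function $\psi$ in (5) increases up to $d_1=(z+\sqrt{z^2+4})/2$, where $d(d-z)=1$, and then decreases to zero. Put $d_0=d_1$ if $\alpha\ge\mathcal Q(2)$, and $d_0=\max\{d_1,\sqrt{T_2}\}$ otherwise. A stationary point with $d\ge d_1$ maximizes $\ell_\gamma$ on $[0,\infty)$ exactly when $d\ge d_0$.

Let $y_0=\psi(d_0)$. For $0<y\le y_0$, let $d(y)\ge d_0$ solve $\psi(d)=y$. Define

$$b(y)=\frac{2y}{1+d(y)\,(d(y)-z)},\qquad G(w)=\ln\frac{\sinh(w/2)}{w/2},$$

$$s(y)=b(y)\,G^{-1}\!\Big(\frac{\varepsilon}{b(y)}\Big),\qquad N_\alpha(\varepsilon)=\int_0^{y_0}\frac{dy}{s(y)},\tag{7}$$

where $G$ is inverted on $(0,\infty)$. The quantity $s(y)$ is the level spacing that can be afforded near the normalized power $y$.

Let $M_\alpha(\varepsilon)$ and $\widetilde M_\alpha(\varepsilon)$ be the least $M$ for which $\Delta_M(\alpha)\le\varepsilon$ and $\widetilde\Delta_M(\alpha)\le\varepsilon$, respectively.

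**Theorem 3.** *As $\varepsilon\to0$, uniformly in $\alpha\in(0,1/2]$,*

$$M_\alpha(\varepsilon)\sim\widetilde M_\alpha(\varepsilon)\sim N_\alpha(\varepsilon).$$

*In particular, for each fixed $\alpha\le1/2$,*

$$\lim_{M\to\infty}M^2\Delta_M(\alpha)=\frac1{24}\Big(\int_0^{y_0}b(y)^{-1/2}\,dy\Big)^2.\tag{8}$$

*If $\varepsilon$ and $\alpha$ both tend to zero, at any relative rate, then with $\kappa_*=\kappa/\sqrt2$,*

$$M_\alpha(\varepsilon)\sim\kappa_*\int_{\kappa_*\varepsilon}^{\infty}\frac{dx}{x\,G^{-1}(x)}.\tag{9}$$

*Proof:* See Appendix C. ■

The right side of (9) is asymptotic to $1/(2\varepsilon)$ when $\kappa_*\varepsilon\to\infty$, and to $\sqrt{\kappa_*/(6\varepsilon)}$ when $\kappa_*\varepsilon\to0$. It describes the whole transition between the two regimes of Theorem 2.

## IV. Numerical Examples

The following values are obtained from (3) and Theorem 1.

| $M$ | $m(M-1)$ | $\sup_\alpha\Delta_M$ | $\sup_\alpha\widetilde\Delta_M$ |
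|---|---|---|---|
| 2 | $e$ | 0.3679 | 0.2500 |
| 3 | $e^2-e$ | 0.2141 | 0.1667 |
| 4 | $e^3-2e^2+e/2$ | 0.1500 | 0.1250 |
| 5 | $e^4-3e^3+2e^2-e/6$ | 0.1154 | 0.1000 |

For one feedback bit, the least favorable normalized inverse channel gain has density $1/(e(1-y)^2)$ on $(0,1-1/e)$ and mass $1/e$ at $y=1$. Appendix A smooths it into a continuous distribution.

Suppose next that the loss must not exceed $0.01$ for any instance and any $\alpha$. Six bits suffice, since $m(63)>126$. Five bits do not suffice even with time sharing, since $1/64>0.01$.

## V. Conclusions and Extensions

The worst-case cost of replacing the perfect CSI in [1] by $M$ feedback symbols has been determined exactly as $\alpha\to0$ for each $M\ge2$. For $\alpha\le1/2$, its order has been determined for all $M$, and the required number of levels has been found asymptotically as the tolerated loss vanishes. The exact value of $\Delta_M(\alpha)$ with both arguments fixed remains open.

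The upper bounds in Theorem 1 use only that the reward is nondecreasing in power and lies in $[\alpha,1]$. They therefore extend to any detector and noise model with these two properties.

## Appendix

### A. Proof of Theorem 1

*1) Upper bound for a fixed codebook:* Let $P=P(\gamma)$ be feasible in (1), and put $K=M-1$ and $\delta=1/m(K)$. Since $\gamma$ has a density, there are $c\in[0,P_{peak}]$ and a set $B$ of states of probability $\delta$ such that $P\ge c$ on $B$ and $P\le c$ outside $B$. If $c=0$, take $\widehat P=0$.

Otherwise, use the $M$ levels $c,\,c(1-a_1),\dots,c(1-a_K)$, with $a_j$ as in Lemma 1(i). Outside $B$, let $\widehat P$ be the least level that is at least $P$. Its mean excess over $P$ is at most $c\delta$. On $B$, let $\widehat P$ be the lowest level, whose mean is $c\delta$. Hence

$$\mathbb E[\widehat P-P]\le(1-\delta)c\delta+\delta(c\delta-c)=0.$$

Some fixed value of $U$ therefore gives a feasible policy. The detection probability decreases only on $B$, so the loss is at most $(1-\alpha)\delta$.

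*2) Upper bound with time sharing:* If $\Pr[P>0]\le1/(2M)$, the zero policy suffices. Otherwise, for $c>0$, use the levels $c(j+U)/M$, $0\le j<M$. Let $B$ be the event that $P$ exceeds all of them. Let $\widehat P$ be the lowest level on $B$, and round $P$ up outside $B$.

If $P\le c$, then $\widehat P+c\mathbf 1_B$ is the least point of $c(U+\mathbb Z)/M$ that is at least $P$. Its mean over $U$ is $P+c/(2M)$. If $P>c$, its mean is $c+c/(2M)$. Thus

$$\mathbb E\widehat P+c\Pr[B]\le\mathbb EP+\frac c{2M}.$$

The probability $\Pr[B]=\mathbb E\min\{1,(MP/c-M+1)_+\}$ is continuous in $c$. It tends to $\Pr[P>0]$ as $c\to0$ and to zero as $c\to\infty$. Choose $c$ with $\Pr[B]=1/(2M)$, and clip the levels at $P_{peak}$. The resulting policy is feasible, and $\widehat P\ge P$ outside $B$. The loss is at most $(1-\alpha)/(2M)$.

*3) Lower bounds:* Take $Y$ from Lemma 2(i) for a fixed codebook and from Lemma 2(ii) for time sharing. Fix $\eta\in(0,1/5)$, and let $\xi$ be independent of $Y$ and uniform on $[\eta,2\eta]$. For $\alpha<1/2$, consider the instance

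$$\gamma=\frac{z^2}{Y+\xi},\qquad\overline P=(1+\eta)\,\mathbb E[Y+\xi]\le\mathbb EY+5\eta,\qquad P_{peak}=2.$$

The state $\gamma$ has a density. The policy $(1+\eta)z^2/\gamma$ is feasible, so $V\ge f((1+\eta)z^2)\to1$ as $\alpha\to0$.

For any policy, $P<Y$ implies $\gamma P\le z^2/(1+\eta)$. Therefore,

$$\mathbb Ef(\gamma P)\le1-\Pr[P<Y]+f\big(z^2/(1+\eta)\big),$$

and the last term tends to zero as $\alpha\to0$.

For a fixed codebook, Lemma 2(i) gives $\Pr[P<Y]\ge\delta-5\eta/\delta$. With time sharing, averaging Lemma 2(ii) over the seed gives $\Pr[P<Y]\ge1/(2M)-5\eta$. Let $\alpha\to0$ and then $\eta\to0$. ■

### B. Proof of Theorem 2

Write $Z=z+2$, so that $\kappa=Z\sqrt{\ln Z}>1$.

*1) Upper bound:* First, every stationary point $y\le1$ satisfies

$$\sqrt y\,(1+d+d\,t_+)\le20\kappa.\tag{10}$$

If $t\le2\sqrt{\ln Z}$, then $d\le2Z$, and the left side is at most $1+2Z+4\kappa\le8\kappa$. Otherwise, $t>1$, $d\le Zt$ and $e^{-t^2/8}\le Z^{-1/2}$. By (5), the left side is then at most

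$$3Z^{3/2}t^{5/2}e^{-t^2/4}\le3Z\,t^{5/2}e^{-t^2/8}\le16Z\le20\kappa.$$

Next, let $y^+$ be the least point of $\{(j/M)^4:1\le j\le M\}$ that is at least $y$. It is claimed that

$$D(P)\le\min\{4/M,\ 900\kappa/M^2\}\qquad\text{for }y\le P\le y^+.\tag{11}$$

Since $D'\le1$, one has $D(P)\le y^+-y\le4/M$. The same inequality proves (11) when $y\le M^{-4}$.

Otherwise, put $a=y^{1/4}>1/M$. From $y^+\le(a+1/M)^4$, it follows that $y^+-y\le15a^3/M$ and that $\rho-1\le3/(aM)$ on $[y,y^+]$. By (6),

$$D'(P)\le\min\{1,\ \ln\rho+t_+v+v^2/2\}\le(\rho-1)(1+d+d\,t_+).$$

Integrating and applying (10) proves (11).

A maximizer on $[0,r]$ is either stationary or equal to $r<1$. In the latter case, it coincides with the clipped level $1$. Lemma 3 now gives the upper bound with the stated codebook.

*2) Lower bound:* Let $y\in[1/40,1/20]$, let $d\ge d_1$ solve $\psi(d)=y$, and put $\gamma=d^2/y$. Since $d_1\le z+1$ and $\psi(z+2)\ge\phi(2)>1/20$, such a $d$ exists and has $t>2$.

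By (5), $e^{-t^2/2}\le1/Z$, so $dt\ge\kappa$. Also, $t^2\le e^{t^2/2}\le8d\le4Zt$, so $Z\le d\le5Z$. For all $P\ge0$,

$$D(P)\ge\tfrac14\min\{x,\kappa x^2\},\qquad x=|P-y|.\tag{12}$$

This follows from (6) in three cases:

- If $P>y$, then $\rho-1\ge\min\{1,x\}$. Hence $D'(P)\ge1-e^{-\kappa(\rho-1)}\ge\frac12\min\{1,\kappa x\}$, and integration gives (12).
- If $P<y$ and $v\ge-t$, then $-D'(P)\ge t|v|/2\ge\kappa x/(4y)\ge5\kappa x$, and integration gives (12).
- If $v<-t$, then $f(\gamma P)<1/2$. Hence $D(P)\ge1/2-\mathcal Q(2)-1/20>x$.

In particular, $y$ is the unique maximizer of $\ell_\gamma$ on $[0,\infty)$, and $y_0\ge1/20$.

Now let $\gamma$ be exponential with mean $1000Z^2$. Let $P^*(\gamma)<1$ maximize $\ell_\gamma$ on $[0,\infty)$, and set $\overline P=\mathbb EP^*$ and $P_{peak}=1$. Every feasible policy, randomized or not, satisfies

$$V-\mathbb Ef(\gamma P)\ge\mathbb E\big[\ell_\gamma(P^*)-\ell_\gamma(P)\big],\tag{13}$$

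and the integrand is nonnegative.

On $[1/40,1/20]$, the map $y\mapsto d(y)^2/y$ is at most $1000Z^2$, and its derivative has magnitude at least $400Z^2$. Thus $P^*$ has density at least $0.4/e>1/7$ on this interval. For any $M$ levels, a subset of the interval of measure at least $1/80$ lies at distance at least $1/(160M)$ from all of them. By (12), the right side of (13) is at least

$$\frac1{2240}\min\Big\{\frac1{160M},\ \frac{\kappa}{(160M)^2}\Big\}$$

for each codebook, and hence also for random codebooks. ■

### C. Proof of Theorem 3

It suffices to consider a sequence with $\varepsilon\to0$ along which $z$ is either bounded or tends to infinity. Fix $\eta\in(0,1/100)$ and put $J=[\eta,\,y_0-\eta]$. All $o(1)$ terms below refer to this sequence and are uniform on $J$.

*1) Size of the integral:* Write $N=N_\alpha(\varepsilon)$ and $\Lambda=\min\{1/\varepsilon,\sqrt{\kappa/\varepsilon}\}$. Since $G(w)\asymp\min\{w,w^2\}$, one has $s\asymp\max\{\varepsilon,\sqrt{\varepsilon b}\}$. In particular, $s\to0$ uniformly, because $b\le y<1$.

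By (10), $1/s(y)=O(\Lambda y^{-3/4})$. On $[1/40,1/20]$, Appendix B gives $1/b\ge\kappa$. Therefore, with absolute constants,

$$N\asymp\Lambda\to\infty,\qquad\int_J\frac{dy}{s(y)}\ge\big(1-O(\eta^{1/4})\big)N.\tag{14}$$

*2) A model for the deficit:* Let $h(u)=e^{-u}-1+u$. Define the interval

$$E_y(\sigma)=\{x:\ b(y)\,h(x/b(y))\le\sigma\},$$

and let $W_y(\sigma)$ be its length.

The sublevel interval $[a,a+w]$ of $h$ with length $w$ satisfies $e^{-a}=w/(1-e^{-w})$. Direct integration shows that the mean of $h$ on it is $a+w/2=G(w)$. The value of $h$ at its endpoints is $G(w)+wG'(w)$. Hence, if $\tau=\tau(y)$ is defined by $W_y(\tau)=s(y)$, then

$$\int_0^{\tau}\Big(1-\frac{W_y(\sigma)}{s}\Big)d\sigma=\varepsilon,\qquad\tau-\varepsilon=s\,G'(s/b)\asymp\varepsilon.\tag{15}$$

Let $D_y$ be the deficit for the state $\gamma=d(y)^2/y$. Three properties are needed, uniformly for $y\in J$ and $0<\sigma=O(\varepsilon)$:

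(a) The set $\{P-y:\ P\ge0,\ D_y(P)\le\sigma\}$ is an interval whose endpoints differ from those of $E_y(\sigma)$ by $o(W_y(\sigma))$.

(b) If $y$ is a stationary local maximizer for any other state, the corresponding set contains such an interval around zero.

(c) If $y,y'\in J$ and $y-y'\to0$, then $b(y)/b(y')\to1$.

*Suppose that $z$ is bounded.* Then $d(y)$, $b$ and $1/b$ are bounded on $J$, and $D_y'''$ is bounded for $|P-y|\le\eta/2$. By (5), both $D_y(y+x)$ and $b\,h(x/b)$ are asymptotic to $x^2/(2b)$ as $x\to0$, uniformly in $y$.

Put $P_0=d_0^2/\gamma$. The deficit is convex on $[P_0,\infty)$. For $P\le P_0$, one has $D_y(P)\ge D_y(P_0)$, because the tangent at $d_0^2$ lies above $f$ and has slope at least $1/\gamma$. Since $\psi(d_0)-\psi(d(y))\ge\eta$ and $\psi'$ is bounded, $y-P_0$ is bounded away from zero. By convexity, so is $D_y(P_0)$. This proves (a).

Any other state in (b) has $d<d_1$, hence $dt<1$ and $D''(y)\le1/y\le1/b(y)$. Taylor's theorem gives (b). Property (c) follows from the uniform continuity of the inverse of $\psi$ on $[d_1,\infty)$, as a function of $(z,y)$, for bounded $z$ and $\eta\le y\le\psi(d_1)$.

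*Suppose that $z\to\infty$.* For $y\in[\eta,1-\eta]$, the solution $d\ge d_1$ of (5) satisfies, uniformly in $y$,

$$t\sim\sqrt{2\ln z},\qquad d\sim z,\qquad \frac{2y}{1+dt}\sim\frac y{\kappa_*}.\tag{16}$$

The deficit is convex for $\gamma P\ge z^2$. It is at least $1/2-o(1)$ for $(z-t)^2\le\gamma P\le z^2$, because $y-P=o(1)$ there. For $\gamma P<(z-t)^2$, it is at least $1-2\mathcal Q(t)-y\ge\eta-o(1)$. Thus $y$ is a global maximizer, and small sublevel sets lie in the convex range. Since $\eta$ is arbitrary, $y_0\to1$. Property (c) follows from (16).

For bounded $u$, (6) and (16) give

$$D_y'(y+bu)=1-e^{-(1+o(1))u},\qquad D_y(y+bu)=(1+o(1))\,b\,h(u).$$

This proves (a) along subsequences on which $\sigma/b$ is bounded. If $\sigma/b\to\infty$, use convexity, the bound $D_y'\le1$, and the displayed derivatives at $u=\pm u_1$ for arbitrarily large fixed $u_1$. They show that the left and right endpoints are $o(\sigma)$ and $(1+o(1))\sigma$. The same holds for $E_y(\sigma)$, which proves (a).

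Finally, a local maximizer with $d<d_1$ has $|d(d-z)|\le1$ by (5). Then $d\le2/z$ or $|d-z|\le2/z$, so $\psi(d)$ eventually lies outside $[\eta,1]$. Property (b) is therefore vacuous in this case.

In both cases, (c) also holds for $s$, $\tau$, $\tau-\varepsilon$ and the endpoints of $E_y(\sigma)$. For the first three, this is because $G(w)$ and $wG'(w)$ are continuous, increasing, and asymptotic to powers at zero and infinity. For the endpoints, their magnitudes are $b$ times an increasing concave function of $\sigma/b$ that vanishes at zero.

*3) Converse:* Draw $y\in J$ with density

$$\pi(y)=\frac{c}{s(y)\,(\tau(y)-\varepsilon)},$$

where $c>0$ is the normalizing constant. Set $\gamma=d(y)^2/y$, $\overline P=\mathbb Ey$ and $P_{peak}=1$. The map $y\mapsto\gamma$ is smooth with negative derivative, so $\gamma$ has a density. For any levels $P_1,\dots,P_M$,

$$\min_jD_y(P_j)\ge\tau(y)-\sum_{j=1}^M\big(\tau(y)-D_y(P_j)\big)_+.\tag{17}$$

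Fix one level $P$. By (a), all $y\in J$ with $D_y(P)<\tau(y)$ lie within $o(1)$ of $P$. Let $y'$ be one of them, if any exists. By (a) and (c), those with $D_y(P)\le\sigma$ have Lebesgue measure at most $(1+o(1))W_{y'}(\sigma)$. Integrating over $\sigma$ and using (15) gives

$$\int_J\pi(y)\big(\tau(y)-D_y(P)\big)_+dy\le(1+o(1))\,\pi(y')\int_0^{(1+o(1))\tau(y')}W_{y'}(\sigma)\,d\sigma=(1+o(1))\,c.$$

Also, $\int_J\pi\tau\,dy=\varepsilon+c\int_Jdy/s$. Inequality (13) applies with $P^*=y$, and together with (17) it yields

$$V-\widetilde V_M\ge\varepsilon+c\Big(\int_J\frac{dy}{s(y)}-(1+o(1))M\Big).$$

By (14), $\widetilde M_\alpha(\varepsilon)\ge(1-O(\eta^{1/4})-o(1))N$.

*4) A random codebook:* Every stationary maximizer $y$ on an interval $[0,r]$ satisfies $y\le y_0$. This is immediate if $d_0=d_1$ or $d\ge d_0$. Otherwise, $x=d^2<T_2=d_0^2$, and there are two cases:

- If $x\le T_1$, monotonicity of $\psi$ gives $y\le T_1f'(T_1)\le T_2f'(T_2)=y_0$.
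- If $x>T_1$, maximality and the common tangent give $f'(x)(x-T_1)\le f(x)-f(T_1)\le f'(T_2)(x-T_1)$. Hence $y=xf'(x)\le y_0$.

By (11) and (14), a fourth-power codebook of size $O(N)$ makes the bound in (11) at most $\varepsilon$. Keep only the levels needed to round up the points of $(0,y_0]\setminus J$. Add $1$ and the endpoints of $J$. This gives $O(\eta^{1/4}N+1)$ fixed levels, which guarantee a deficit of at most $\varepsilon$ whenever the maximizer is outside $J$ or at the cap.

Next, define $A(P)=(1+\eta)\int_\eta^Pdy/s(y)$ on $J$. Add the random levels

$$\{P\in J:\ A(P)\in U+\mathbb Z\}.$$

Consider a stationary maximizer $y\in J$ and $0<\sigma\le\tau(y)$. Properties (a) and (b) give an interval around $y$ on which the deficit is at most $\sigma$. If it extends beyond $J$, it contains an endpoint of $J$, which is a level. Otherwise, by (c), its image under $A$ eventually has length at least $W_y(\sigma)/s(y)$.

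If the interval contains a level, it also contains a level adjacent to $y$ after clipping. Hence the deficit of the local rule exceeds $\sigma$ with probability at most $1-W_y(\sigma)/s(y)$, and this bound vanishes at $\sigma=\tau(y)$. By (15), the mean deficit is at most $\varepsilon$. Lemma 3 gives a feasible randomized policy with loss at most $\varepsilon$.

*5) Removing the randomization:* Keep the value of $\lambda$ from Lemma 3, and put $n=A(y_0-\eta)\le(1+\eta)N$. Divide $J$ into $\lceil\sqrt n\rceil$ intervals whose images under $A$ have lengths $n_i\le\sqrt n$. Group the channel states according to the interval that contains their normalized maximizer. For each value of $U$, group $i$ uses at most $n_i+3$ random levels. States in no group use only fixed levels, independently of $U$.

Let $\mathcal S_i\subset\mathbb R^2$ be the set of contributions of group $i$ to the average power and the average detection probability as $U$ varies. Its mean contribution lies in the convex hull of $\mathcal S_i$.

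By the Shapley–Folkman lemma [15], a sum of points from the convex hulls of planar sets can be rewritten so that all but two summands belong to the sets themselves. By Carathéodory's theorem, each exceptional summand is a convex combination of at most three points. Thus the same total power and detection probability are obtained with one value of $U$ in each ordinary group and a mixture of three values in each of at most two exceptional groups.

A space can be partitioned so that finitely many finite nonatomic measures are all split in the same prescribed proportions [16]. Apply this within each exceptional group to the power and detection measures of its three policies. The mixture is then replaced by a deterministic policy with the same two integrals.

The resulting policy is deterministic and feasible, and it loses at most $\varepsilon$. It uses $n+O(\sqrt n)$ levels besides the fixed ones. Therefore,

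$$M_\alpha(\varepsilon)\le\big(1+O(\eta^{1/4})+o(1)\big)N.$$

Since $\widetilde M_\alpha\le M_\alpha$ and $\eta$ is arbitrary, the main assertion follows.

*6) The two special cases:* One has $G(w)\le w^2/24$, with ratio tending to one as $w\to0$. Also, $b^{-1/2}$ is integrable by (10). For fixed $\alpha$, dominated convergence gives

$$\sqrt{24\varepsilon}\,N_\alpha(\varepsilon)\to\int_0^{y_0}b(y)^{-1/2}dy.$$

Since $\Delta_M(\alpha)\le\varepsilon$ exactly when $M\ge M_\alpha(\varepsilon)$, this implies (8).

If $\alpha\to0$, then $y_0\to1$, and (16) allows $b(y)$ to be replaced by $y/\kappa_*$ on $J$. The estimates leading to (14) also hold after this replacement. Hence

$$N_\alpha(\varepsilon)\sim\int_0^1\frac{\kappa_*\,dy}{y\,G^{-1}(\kappa_*\varepsilon/y)},$$

and the substitution $x=\kappa_*\varepsilon/y$ gives (9). ■
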